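# Settling times of breakpoints in online kernel segmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A breakpoint based anomaly detector segments the whole series again after each observation, so past breakpoints can be revised. This paper determines how long such revisions last for the kernel change-point procedure (KCP), on a series whose mean jumps at a constant rate. With a fixed linear penalty, the settling time of a position has an exponential tail. With the KCP penalty and almost every choice of its constants, an old position is revised after time $t$ with probability of exact order $t^{-1/2}$, whatever its age. The number of unsettled positions, divided by $\sqrt t$, converges to a multiple of the range of a Brownian motion. A modified detector recovers exponential settling and exceeds the optimal KCP criterion by only $O(\log t)$.

**MSC:** 62L10, 60F17. **Keywords:** Breakpoint detection, Online segmentation, Model selection, Settling time.

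## 1. Introduction

When the normal behavior of a time series changes, an observation has to be judged against the segment that contains it. Krönert, Hattab and Celisse [1] build an online anomaly detector on this principle. At each step they recompute the KCP segmentation [2], whose penalty generalizes that of [3]. Since the segmentation can change, they keep the most recent observations in an *active set* and re-evaluate their status.

This design supposes that old breakpoints stay in place. In [1, Proposition 1 and Theorem 2], the probability of a reassignment is assumed to depend only on the distance to the end of the series, and to vanish as this distance grows. It is then estimated from data. The question of when a KCP breakpoint actually becomes final is left aside.

Existing theory does not answer it. Oracle inequalities and localization bounds [2, 4, 5] concern one sample size at a time. The closest results concern hidden Markov models with *fixed* parameters, where special blocks of observations, called barriers, make the Viterbi path settle [8, 9]. Barriers also exist for kernel segmentation. However, the KCP penalty is concave, so the price of a breakpoint depends on how many breakpoints the whole series contains. New observations change this price everywhere, and barriers give no protection against that.

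**The contributions of this paper are the following:**

- The tail of the settling time is computed with its constant. The unsettled positions are shown to be spread evenly over the past, and their number has an explicit limit law (Theorem 1).
- Every macroscopic part of the past is shown to be revised at least once every polylogarithmic number of steps, forever (Theorem 2).
- A detector with frozen penalties is shown to settle exponentially fast and to differ from KCP at $O(\sqrt t)$ positions. This order is optimal for detectors that commit to their past decisions (Theorem 3).

Several tools are borrowed. The reduction of a concave penalty to a linear one is [6, Theorem 3.3], and the path of linearly penalized segmentations is used in [7]. The barrier idea comes from [8, 9]. The expansion of the penalty follows Bahadur's method [11]. Brownian limits for the largest future error of an estimator appear in [10].

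Section 2 describes the model and the detectors. Section 3 states the results and discusses their hypotheses. The proofs are in Appendix A.

## 2. Online segmentation and its revisions

Section 2.1 introduces the problem. Section 2.2 rewrites KCP with a linear penalty, and Section 2.3 uses this form to modify the detector.

### 2.1 Modeling of the problem

The observations are
$$X_u=M_u+\varepsilon_u,\qquad M_0=0,\qquad M_u-M_{u-1}=J_u .$$

**Assumption (Model).** The sequences $(J_u)_{u\in\mathbb Z}$ and $(\varepsilon_u)_{u\in\mathbb Z}$ are iid and independent of each other. The jump $J_u$ is centered, with $0<\operatorname{Var}J_u<\infty$ and $\mathbb P(J_u=0)>0$. The noise $\varepsilon_u$ has a continuous positive density.

Taking $J_u\in\{0,\pm\Delta\}$ gives a discrete version of the mean-shift design of [1, Section 4.1]. The noise may be a mixture of a reference law and an anomaly law. Only $X_1,X_2,\dots$ are observed.

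Let $K(x,y)=\exp(-(x-y)^2/2h^2)$, with feature map $\Phi$. A segmentation of an interval of integers $\Gamma$ is the set $\tau\subset\Gamma\setminus\{\max\Gamma\}$ of positions at which a segment ends. Its cost is a sum over its segments $S$:
$$\mathcal C_\Gamma(\tau)=\sum_S\Big(|S|-\frac1{|S|}\sum_{u,v\in S}K(X_u,X_v)\Big)=\sum_S\min_f\sum_{u\in S}\|\Phi(X_u)-f\|^2 .$$
Since $K$ is translation invariant, the cost depends only on $(J_u,\varepsilon_u)_{u\in\Gamma}$. At time $t$, KCP returns the minimizer $\hat\tau(t)$ of
$$Q_t(\tau)=\mathcal C_{[1,t]}(\tau)+r_1|\tau|+r_2\log\binom{t-1}{|\tau|}.$$
This is the criterion of [2] multiplied by $t$, up to an additive constant.

**Definition 1 (Settling time).** The *status* of $u$ in $\tau$ is $\mathbb 1\{u\in\tau\}$. The settling time $T_u$ is the smallest $t>u$ such that the status of $u$ in $\hat\tau(s)$ is the same for all $s\ge t$.

Thus $T_u>t$ means that the decision to place $X_u$ and $X_{u+1}$ in one segment, or in two, will be reversed after time $t$.

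### 2.2 The effective penalty

Let $\tau_\Gamma(\beta)$ minimize $\mathcal C_\Gamma(\tau)+\beta|\tau|$, with ties broken in favor of fewer breakpoints, and let $\tau_\Gamma(\infty)=\emptyset$. Define
$$\psi(x)=r_1+r_2\log\frac{1-x}{x},\qquad p=\psi^{-1},\qquad g(\beta)=r_2\log\big(1+e^{(r_1-\beta)/r_2}\big).$$
Then $g'=-p$ and $g''=p(1-p)/r_2$.

**Definition 2 (Effective penalty).** The effective penalty at time $t$ is $\beta_t=\psi(|\hat\tau(t)|/t)$, with $\psi(0)=\infty$.

Lemma 1 shows that $\hat\tau(t)=\tau_{[1,t]}(\beta_t)$. KCP is therefore a linearly penalized method that keeps re-estimating its penalty and applies each new value to the whole past.

### 2.3 A detector with frozen penalties

The alternative is to apply each value only to the future.

**Definition 3 (Frozen KCP).** Let $\Gamma_j=(2^j,2^{j+1}]$ for $j\ge0$. At time $t$, frozen KCP returns
$$\tilde\tau(t)=\bigcup_{j:\,2^j<t}\Big(\{2^j\}\cup\tau_{\Gamma_j\cap[1,t]}(\beta_{2^j})\Big).$$
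Its settling times are noted $\tilde T_u$.

This detector runs KCP only at the times $2^j$ and needs no knowledge of the law of the data.

## 3. Theoretical results

Section 3.1 gives the law of the settling time. Section 3.2 studies the frequency of revisions, and Section 3.3 the cost of avoiding them. Assumption (Model) holds throughout, and $h>0$ and $r_2>0$ are fixed.

### 3.1 Law of the settling time

A fixed linear penalty serves as the reference case.

**Proposition 1 (Linear penalty).** *Almost surely, for all $\beta>0$ and $u\in\mathbb Z$, the status of $u$ in $\tau_\Gamma(\beta)$ has a limit $\xi_u(\beta)$ as $\Gamma\uparrow\mathbb Z$. For fixed $\beta>0$, the settling time of $u$ in the sequence $\tau_{[1,t]}(\beta)$ exceeds $u+\lambda$ with probability at most $Ce^{-c\lambda}$, uniformly in $u$.*

Let $\Lambda_u$ be the set of penalties at which $\beta\mapsto\xi_u(\beta)$ jumps. Define
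$$\rho(\beta)=\mathbb E\,\xi_0(\beta),\qquad \mu(A)=\mathbb E|\Lambda_0\cap A|,\qquad G(\beta)=\int_0^\beta\rho(b)\,db+g(\beta).$$
Here $\rho$ is the density of estimated breakpoints, $\mu$ is the intensity of the critical penalties, and $G$ plays the role of the limit criterion.

**Proposition 2 (Limit constants).** *For almost every $r_1\ge1$, the function $G$ has a unique minimizer $\beta^*$ on $[0,\infty)$, and $\beta^*>0$. With $\rho^*=\rho(\beta^*)$, the constants*
$$a=\frac{d\mu}{d\beta}(\beta^*),\quad \kappa=-\rho'(\beta^*),\quad \gamma=\frac{\rho^*(1-\rho^*)}{r_2}-\kappa,\quad \sigma^2=\sum_{u\in\mathbb Z}\operatorname{Cov}\big(\xi_0(\beta^*),\xi_u(\beta^*)\big)$$
*exist and belong to $(0,\infty)$.*

**Theorem 1 (Settling time of KCP).** *For almost every $r_1\ge1$, the following holds with $\theta=a\sigma/\gamma$.*

*(i) There are numbers $\theta_u\ge0$ with $\theta_u\to\theta$, and $c>0$, such that as $t\to\infty$, uniformly in $1\le u<t$,*
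$$\mathbb P(T_u>t)=\sqrt{\frac{8}{\pi t}}\,\big(\theta_u+o(1)\big)+O\big(e^{-c(t-u)}\big).$$

*(ii) Let $W$ be a standard Brownian motion. For every $x\in(0,1]$,*
$$\frac{\#\{1\le u<xt:\ T_u>t\}}{\sqrt t}\ \xrightarrow{\ d\ }\ x\,\theta\,\Big(\max_{[0,1]}W-\min_{[0,1]}W\Big).$$

The idea of the proof is that after time $t$ the effective penalty still explores an interval of length of order $t^{-1/2}$. A position is revised when this interval contains one of its critical penalties.

Two consequences follow directly from (i).

**Corollary 1.** *Under the same conditions, every $T_u$ is almost surely finite, but $\mathbb E\sqrt{T_u}=\infty$ for all large $u$. Moreover, for all $\lambda\ge1$,*
$$c\lambda^{-1/2}\le\sup_u\mathbb P(T_u>u+\lambda)\le C\lambda^{-1/2}.$$

To bring the revision probability below $\eta$ at every position, the waiting time must be of order $\eta^{-2}$. With a linear penalty, order $\log(1/\eta)$ suffices. By (ii), an active set made of the last $(1-x)t$ positions still misses order $\sqrt t$ unsettled ones.

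### 3.2 Revisions in the distant past

Each old position is unlikely to be revised. Taken together, old positions are revised almost continually.

**Theorem 2 (Perpetual revision).** *For almost every $r_1\ge1$ and all $0\le x<y<1$, the following holds almost surely. For every large $t$, the set $\hat\tau(s)\cap[xt,yt]$ is not constant over $t\le s\le t+(\log t)^{20}$.*

In particular, the oldest one percent of the series is revised at least $ct/(\log t)^{20}$ times before time $t$.

### 3.3 Price of final decisions

**Theorem 3 (Frozen KCP).** *For almost every $r_1\ge1$, there are $c,C>0$ such that, for all $u,\lambda\ge1$ and $t\ge2$:*

*(i) $\mathbb P(\tilde T_u>u+\lambda)\le Ce^{-c\lambda}$;*

*(ii) $\mathbb E\big[Q_t(\tilde\tau(t))-Q_t(\hat\tau(t))\big]\le C\log t$;*

*(iii) $\mathbb E|\tilde\tau(t)\,\triangle\,\hat\tau(t)|\le C\sqrt t$.*

*(iv) Conversely, any sets $\tau^\circ_t\subset[1,t)$ computed from $X_1,\dots,X_t$, even with knowledge of the law of the data, satisfy*
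$$\liminf_{t\to\infty}\ t^{-1/2}\,\mathbb E\big|\tau^\circ_t\,\triangle\,\big(\hat\tau(2t)\cap[1,t)\big)\big|\ge\frac{\kappa\sigma}{2\gamma\sqrt\pi}.$$

The criterion itself is of order $t$, so the loss in (ii) is small. By (iv), no detector that fixes its decisions on $[1,t)$ at time $t$ improves the order in (iii). Frozen KCP is such a detector when $t=2^j$.

### 3.4 Discussion of the hypotheses

The constants $h,r_1,r_2$ are fixed here, and the number of segments is not capped. In [1] these constants are selected from the data, a case that is not treated. The condition $r_1\ge1$ prevents the segmentation into single points from being optimal. The excluded null set contains the values of $r_1$ for which $G$ has several minimizers, and nothing is claimed there.

The results are asymptotic. The constants $c$ and $C$ given by the proofs are not of practical size, and the exponent 20 is not optimized.

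The theorems of [1] are conditional statements and are not contradicted. Their reassignment event is also defined per segment, whereas $T_u$ is defined per position. Theorem 1 shows that, at the level of positions, the revision probability is not a function of the lag alone. Beyond a logarithmic lag, it is governed by the current time.

## 4. Conclusion

Online KCP revises its past through two mechanisms:

- a local one, which dies out exponentially fast and is suited to an active set of recent points;
- a global one, caused by the concavity of the penalty, which leaves order $\sqrt t$ positions unsettled throughout the series.

Freezing the penalty removes the second mechanism at a logarithmic cost in the criterion. Further work concerns data-driven constants and the exact growth of the total number of revisions.

## Appendix A. Proofs

Write $F_\Gamma(\beta)=\min_\tau\{\mathcal C_\Gamma(\tau)+\beta|\tau|\}$ and $k_\Gamma(\beta)=|\tau_\Gamma(\beta)|$. An index $s$ stands for $\Gamma=[1,s]$. The function $k_\Gamma$ is nonincreasing. The constants $c,C$ may change from line to line.

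Events $\mathcal E_s$ hold *with overwhelming probability* (w.o.p.) if $\mathbb P(\mathcal E_s^c)=O(s^{-q})$ for every $q$. In that case $\bigcap_{s\ge t}\mathcal E_s$ also holds w.o.p. in $t$.

### A.1 The effective penalty

**Lemma 1.** *(a) If $\tau\ne\tau'$, then $\mathcal C_\Gamma(\tau)-\mathcal C_\Gamma(\tau')$ has a density.*

*(b) Almost surely, $\hat\tau(t)=\tau_{[1,t]}(\beta_t)$ and $|\hat\tau(t)|=t\,p(\beta_t)$.*

*(c) Uniformly in $\tau$ and $\beta\in\mathbb R$,*
$$Q_t(\tau)\le\mathcal C_{[1,t]}(\tau)+\beta|\tau|+tg(\beta)+O(\log t).$$
*If $\beta_t<\infty$, then $Q_t(\hat\tau(t))=F_t(\beta_t)+tg(\beta_t)+O(\log t)$.*

*Proof.* (a) The difference is a real analytic function of the data and vanishes on constant data. Suppose $u\in\tau\setminus\tau'$. Data equal to 0 up to $u$ and to 1 afterwards make it nonzero. Its gradient is therefore nonzero almost everywhere. The data have a joint density, which proves (a).

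Hence, almost surely, $\tau_\Gamma(\cdot)$ is right continuous and changes only at the kinks of $F_\Gamma$. There are fewer than $|\Gamma|$ kinks. Each is one of the ratios $(\mathcal C_\Gamma(\tau)-\mathcal C_\Gamma(\tau'))/(|\tau'|-|\tau|)$, and these ratios have densities.

(b) Let $P(k)=r_1k+r_2\log\binom{t-1}k$. The increments $P(k)-P(k-1)=\psi(k/t)$ decrease in $k$. For $k=|\hat\tau(t)|\ge1$, this gives $P(j)\le P(k)+\beta_t(j-k)$ for all $j$. So $\hat\tau(t)$ minimizes the linear criterion at $\beta_t$. Since $\beta_t$ lies in a finite deterministic set, it is almost surely not a kink. The case $k=0$ holds by convention.

(c) With $H$ the binary entropy, $\log\binom{t-1}k=tH(k/t)+O(\log t)$. Moreover $r_1x+r_2H(x)=\inf_\beta\{\beta x+g(\beta)\}$, and the infimum is attained at $\psi(x)$ when $0<x<1$. ∎

### A.2 Proof of Proposition 1

Fix $I=(\beta_-,\beta_+)$ with $0<\beta_-<\beta_+<\infty$, and let $d=\|\Phi(0)-\Phi(1)\|$. Choose an integer $L\ge64\beta_+/d^2$, then $\delta>0$ such that
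$$\epsilon_0:=16L\delta/h<\min(\beta_-,d^2/2).$$

**Lemma 2 (Barrier).** *Let $|z-z'|=1$. Suppose that the data are within $\delta$ of $z$ on $(u-L,u]$ and within $\delta$ of $z'$ on $(u,u+L]$. If $\Gamma$ contains both runs and $\beta\in I$, then every minimizer of the linear criterion on $\Gamma$ contains $u$.*

*Proof.* A minimizer $\tau$, together with its segment means $f$, minimizes $\sum_v\|\Phi(X_v)-f_v\|^2+\beta|\tau|$. The minimum is over pairs $(\tau,f)$ with $f$ constant on segments and valued in the unit ball.

Replace $\Phi(X_v)$ by $\Phi(z)$ on the left run and by $\Phi(z')$ on the right run. As $\Phi$ is $1/h$-Lipschitz, every value of the objective changes by at most $8L\delta/h$. So $(\tau,f)$ is within $\epsilon_0$ of optimal for these idealized data.

Fitting both runs exactly takes at most three more breakpoints. The idealized error of $f$ on the runs is thus at most $3\beta+\epsilon_0\le4\beta_+$. Choose $v$ in the left run minimizing $\|f_v-\Phi(z)\|$, and $w$ in the right run minimizing $\|f_w-\Phi(z')\|$. Both distances are at most $d/4$. Hence $f_v\ne f_w$, and $\tau$ meets $[v,w)$.

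Now use the value $f_v$ on $[v,u]$ and $f_w$ on $(u,w]$, with $u$ as the only breakpoint in $[v,w)$. No idealized error increases.

- If $\tau$ had at least two breakpoints in $[v,w)$, the gain is at least $\beta>\epsilon_0$.
- If it had exactly one, different from $u$, then $u$ or $u+1$ carried the value of the opposite run. The gain is at least $(3d/4)^2-(d/4)^2=d^2/2>\epsilon_0$.

Both cases are impossible, so $u\in\tau$. ∎

Say that $(v-L,v+L]$ is a *barrier* if $J$ vanishes on it, $|\varepsilon|\le\delta$ on its left half and $|\varepsilon-1|\le\delta$ on its right half. This event has positive probability. By Lemma 2, a barrier contained in $\Gamma$ splits the minimization at $v$, simultaneously for all $\beta\in I$.

Let $E_u(R)$ be the event that $[u-R,u]$ and $[u+1,u+R]$ both contain a barrier. Disjoint windows are independent, so $\mathbb P(E_u(R)^c)\le Ce^{-cR}$. On $E_u(R)$, for all $\beta\in I$ and all $\Gamma\supset\{u,u+1\}$,
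$$u\text{ has the same status in }\tau_\Gamma(\beta)\text{ and in }\tau_{\Gamma\cap[u-R,u+R]}(\beta).\tag{A.1}$$
This proves the existence of $\xi_u$, since $I$ is arbitrary. A barrier in $[u+1,u+\lambda]$ fixes the status of $u$ from time $u+\lambda$ on, which proves the tail bound. ∎

The following notation and facts are used below.

- $\xi_u^R(\beta)$ is the status of $u$ in $\tau_{[u-R,u+R]}(\beta)$. It equals $\xi_u(\beta)$ for all $\beta\in I$ on $E_u(R)$.
- $\xi_u^+(\beta)$ is the limit of the status of $u$ in $\tau_{[1,s]}(\beta)$, and $\Lambda_u^+$ is its set of jumps. On $E_u(u-1)$, it coincides with $\xi_u$ on $I$.
- On $E_u(R)$, the sets $\Lambda_u\cap I$ and $\Lambda_u^+\cap I$ have at most $2R$ points. Their sizes thus have uniformly bounded second moments.
- By Lemma 1(a), the intensities of $\Lambda_u$ and $\Lambda_u^+$ are absolutely continuous.

Finally, (A.1) gives, uniformly in $\beta\in I$,
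$$\mathbb E\,k_\Gamma(\beta)=|\Gamma|\rho(\beta)+O(1).\tag{A.2}$$

### A.3 Proof of Proposition 2

The proof uses four lemmas.

**Lemma 3.** *For $b<b'$ in $I$,*
$$c(b'-b)\le\rho(b)-\rho(b')\le\mathbb P\big(\xi_0(b)\ne\xi_0(b')\big)\le\mu([b,b']).$$
*In particular, on $(0,\infty)$ the function $\rho$ is locally absolutely continuous, strictly decreasing and valued in $(0,1)$.*

*Proof.* Only the first inequality needs proof. Let $\Gamma_0=[1,4L]$. For data $x\in\mathbb R^{4L}$, set
$$B(x)=\max_{|\tau|\ge2}\ \min_{|\tau'|\le1}\frac{\mathcal C_{\Gamma_0}(\tau')-\mathcal C_{\Gamma_0}(\tau)}{|\tau|-|\tau'|}.$$
This function is Lipschitz, and $k_{\Gamma_0}(\beta)\ge2$ if and only if $\beta<B(x)$.

Let $x^0$ and $x^1$ consist of four runs of length $L$, with values $1,1,0,0$ and $1,0,1,0$ respectively. Let $z$ range over a small cube centered at 0. Taking $\tau'=\{2L\}$ gives $B(x^0+z)\le\beta_-$, and Lemma 2 gives $B(x^1+z)\ge\beta_+$. For each $z$, the set of $\alpha\in[0,1]$ such that
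$$B\big(z+(1-\alpha)x^0+\alpha x^1\big)\in(b,b']$$
therefore has measure at least $c(b'-b)$. By Fubini's theorem, for some $\alpha$ the corresponding set of $z$ has volume at least $c(b'-b)$.

Let $\mathcal B$ be the event that there are barriers centered at $0$ and $4L$ and that $J=0$ on $\Gamma_0$. The vectors above are values of $(\varepsilon_v)_{v\in\Gamma_0}$ compatible with $\mathcal B$, and the noise density is bounded below on compact sets. Hence
$$\mathbb P\big(\mathcal B,\ k_{\Gamma_0}(b)>k_{\Gamma_0}(b')\big)\ge c(b'-b).$$
Place $\lfloor s/6L\rfloor$ disjoint translates of $(-L,5L]$ in $[1,s]$. Split the minimization at the two barriers of each translate where $\mathcal B$ occurs. The number of breakpoints in every piece is nonincreasing in $\beta$, so
$$\mathbb E[k_s(b)-k_s(b')]\ge c\lfloor s/6L\rfloor(b'-b).$$
Divide by $s$ and use (A.2). ∎

**Lemma 4.** *For almost every $\beta\in I$, the distribution function of $\mu$ has a derivative $a$ at $\beta$, and there are numbers $a_u\to a$ with the following property. As $r\to0$, uniformly in $u\ge1$ and in intervals $A\subset[\beta-r,\beta+r]$ of length $|A|$,*
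$$\mathbb P(\Lambda_u^+\cap A\ne\emptyset)=a_u|A|+o(r),\qquad\mathbb P(|\Lambda_u^+\cap A|\ge2)=o(r).$$
*The same holds for $\Lambda_0$, with $a$ in place of $a_u$.*

*Proof.* Work on $I$. Let $\mu_u$ be the intensity of $\Lambda_u^+$. Let $\mu^{(j)}$ and $\mu_u^{(j)}$ be the intensities of those points of $\Lambda_0$ and $\Lambda_u^+$ that lie within $1/j$ of another point of the same set. Define also
$$\chi_U(A)=\sum_{u\ge U}\mathbb E\Big[\big(|\Lambda_u^+\cap A|+|\Lambda_u\cap A|\big)\,\mathbb 1\{\Lambda_u^+\cap I\ne\Lambda_u\cap I\}\Big].$$
By Cauchy–Schwarz, $\chi_U(I)\le Ce^{-cU}$. All these measures are finite and absolutely continuous. The measures $\mu^{(j)}$, $\mu_u^{(j)}$ and $\chi_U$ decrease to zero as $j,U\to\infty$, so their densities do too, almost everywhere.

Take a point $\beta$ where these limits hold and where each of the countably many distribution functions has its density as derivative. Let $a_u$ be the derivative for $\mu_u$. Then $\mu(A)=a|A|+o(r)$. When $2r<1/j$, both
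$$\mu(A)-\mathbb P(\Lambda_0\cap A\ne\emptyset)\qquad\text{and}\qquad\mathbb P(|\Lambda_0\cap A|\ge2)$$
lie in $[0,\mu^{(j)}(A)]$. Letting $r\to0$ and then $j\to\infty$ proves the claim for $\Lambda_0$. The same argument applies to each fixed $\Lambda_u^+$.

For $u\ge U$, the probabilities for $\Lambda_u^+$ and for $\Lambda_0$ differ by at most $\chi_U(A)$. Also $|a_u-a|$ is at most the density of $\chi_U$ at $\beta$. Letting $U\to\infty$ gives uniformity and $a_u\to a$. ∎

**Lemma 5.** *Let $\varphi(\beta)=\int_0^\beta\rho$. Then $\varphi(\beta)\uparrow1$ as $\beta\to\infty$, and $\inf G<1$. For all $\bar\beta,\eta>0$,*
$$\mathbb P\Big(\sup_{[0,\bar\beta]}|F_s/s-\varphi|>\eta\Big)\le Ce^{-cs}.$$

*Proof.* Since $F_s(\beta)=\int_0^\beta k_s$, (A.2) and dominated convergence give $\mathbb EF_s/s\to\varphi$. Splitting a segment never increases its cost. So for adjacent intervals and $\beta\ge0$,
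$$F_\Gamma+F_{\Gamma'}\le F_{\Gamma\cup\Gamma'}\le F_\Gamma+F_{\Gamma'}+\beta.\tag{A.3}$$
Cutting $[1,s]$ into blocks of length $\ell$ gives
$$\mathbb EF_\ell(\beta)/\ell\le\varphi(\beta)\le(\mathbb EF_\ell(\beta)+\beta)/\ell .$$
The block values are iid and bounded. Hoeffding's inequality, with $\ell$ large, gives the deviation bound at each $\beta$. It is uniform because $F_s/s$ and $\varphi$ are 1-Lipschitz.

For $\beta\ge\ell$, one has $F_\ell(\beta)=\mathcal C_{[1,\ell]}(\emptyset)$. The central limit theorem gives $\mathbb EK(X_0,X_k)\to0$, so $\mathbb E\mathcal C_{[1,\ell]}(\emptyset)/\ell\to1$. As $\varphi\le1$, it follows that $\varphi\uparrow1$.

Let $N$ count the $u\le\ell$ with $|X_u|\le C\sqrt\ell$. For $C$ large, $\mathbb EN\ge\ell/2$. Cover this range by unit intervals. By Cauchy–Schwarz, at least $cN^2/\sqrt\ell$ pairs $(u,v)$ fall in a common interval. Hence $\mathbb E\mathcal C_{[1,\ell]}(\emptyset)\le\ell-c\sqrt\ell$. At $\beta=c\sqrt\ell/2$,
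$$G(\beta)\le1-\frac{c}{2\sqrt\ell}+r_2e^{(r_1-\beta)/r_2},$$
which is less than 1 for large $\ell$. ∎

**Lemma 6.** *Fix $\beta>0$ and let $Y_s=\sum_{u=1}^s(\xi_u(\beta)-\rho(\beta))$. The sum of covariances $\sigma^2$ belongs to $(0,\infty)$, and $Y_{\lfloor t\cdot\rfloor}/\sqrt t$ converges weakly to $\sigma W$. Moreover,*
$$\mathbb E\sup_{s\ge t}(Y_s/s)^2\le C/t.\tag{A.4}$$

*Proof.* By (A.1), the covariances decay exponentially, so $\operatorname{Var}Y_s=s\sigma^2+O(1)$. Positivity follows the argument of [12]. If $\sigma=0$, then $(Y_s)$ is bounded in $L^2$. A weak limit point $f$ of its Cesàro means satisfies $f-f\circ S=\xi_1(\beta)-\rho(\beta)$, where $S$ is the shift. Then $e^{2\pi if}$ is an eigenfunction of $S$ with eigenvalue $e^{2\pi i\rho(\beta)}\ne1$. This is impossible for an iid sequence.

By [13, Theorem 21.1], the invariance principle holds for a centered square integrable function of an iid sequence if $\sigma>0$ and its $L^2$ approximation errors by windows of radius $R$ are summable. Here these errors are $O(e^{-cR})$.

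For (A.4), write $\xi_u-\rho$ as the sum over $R\ge1$ of the centered differences $\xi_u^R-\xi_u^{R-1}$, with $\xi_u^0=0$. The $R$-th term has $L^2$ norm $O(e^{-cR})$ and is iid along each residue class modulo $2R+1$. Doob's inequality in each class gives
$$\Big\|\max_{s\le n}|Y_s|\Big\|_2\le C\sqrt n\sum_R(2R+1)e^{-cR}\le C\sqrt n .$$
Summing over dyadic ranges of $s$ proves (A.4). ∎

*Proof of Proposition 2.* Since $G(0)>r_1\ge1$, Lemma 5 shows that $G$ attains its minimum, and only in $(0,\infty)$.

**Step 1: Uniqueness.** Let $m(r_1)=\min G$. Since $\partial g/\partial r_1=p\in(0,1)$, the function $m$ is Lipschitz, hence differentiable almost everywhere. At a point of differentiability, every minimizer $\beta$ satisfies $p(\beta)=m'(r_1)$. As $p$ is injective, the minimizer is unique.

**Step 2: Regularity.** A minimizer satisfies $G'=\rho-p=0$. This equation reads
$$r_1=\Psi(\beta):=\beta-r_2\log\frac{1-\rho(\beta)}{\rho(\beta)}.$$
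The map $\Psi$ does not depend on $r_1$. It is locally absolutely continuous, so it sends null sets to null sets. It also sends $\{\Psi'=0\}$ to a null set. Thus, for almost every $r_1$, the function $\rho$ is differentiable at $\beta^*$, $\Psi'(\beta^*)\ne0$, and Lemma 4 holds at $\beta^*$ for some $I\ni\beta^*$.

**Step 3: Positivity.** Direct computation gives
$$G''(\beta^*)=\gamma=\rho^*(1-\rho^*)\Psi'(\beta^*)/r_2\ne0.$$
Minimality forces $\gamma>0$. Lemma 3 gives $a\ge\kappa>0$, and Lemma 6 gives $\sigma>0$. ∎

### A.4 Fluctuations of the effective penalty

From now on, $r_1$ and $I$ are as in the last proof, and $Y_s$ is taken at $\beta^*$. Choose a compact interval $I_0\subset I$ with $\beta^*$ in its interior such that, for $\beta\in I_0$,
$$|G'(\beta)|\ge\tfrac\gamma2|\beta-\beta^*|,\qquad\mu([\beta^*,\beta])\le C|\beta-\beta^*|.\tag{A.5}$$
Here $[\beta^*,\beta]$ is the interval between the two points, in either order. Let $R_s=\lceil\log^2s\rceil$.

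**Lemma 7.** *W.o.p., $E_u(R_s)$ holds for all $u\in[1,2s]$, and*
$$\Big|\sum_{u\in\Gamma}(\zeta_u-\mathbb E\zeta_0)\Big|\le C\log^4s\,\Big(1+\sqrt{|\Gamma|\,\mathbb E\zeta_0^2}\Big)\tag{A.6}$$
*holds simultaneously for all intervals $\Gamma\subset[1,2s]$, all $b\le b'$ in $I_0$, and $\zeta_u$ equal to any of*
$$\xi_u(b),\qquad\xi_u(b)-\xi_u(b'),\qquad|\xi_u(b)-\xi_u(b')|,\qquad\mathbb 1\{\Lambda_u\cap[b,b']\ne\emptyset\}.$$

The expectations are computed at fixed $b,b'$, which may afterwards be chosen from the data. For the last three choices, $\mathbb E\zeta_0^2\le\mu([b,b'])$.

*Proof.* The first claim is a union bound. Fix $\Gamma,b,b'$ and replace $\xi_u$ by $\xi_u^{R}$, with $R=R_s$. W.o.p. no term changes, and the moments change by $O(e^{-cR})$. The terms are now iid along each of $2R+1$ residue classes. Bernstein's inequality, with failure probability $2e^{-\log^2s}$ in each class, gives (A.6).

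Since $\mu$ has no atoms, $I_0$ can be divided into $O(s)$ cells of $\mu$-mass at most $1/s$. A union bound gives (A.6) for all $\Gamma$ and all cell endpoints. In particular, for each cell, at most $C\log^4s$ of the sets $\Lambda_u$, $u\le2s$, meet it. Rounding $b$ and $b'$ to endpoints therefore changes the sums by $O(\log^4s)$ and the moments by $O(1/s)$. ∎

**Lemma 8.** *One has $\mathbb P(\beta_s\notin I_0)\le Ce^{-cs}$. There is a deterministic sequence $\eta_s\downarrow0$ such that, w.o.p., $|Y_s|\le C\sqrt s\log^4s$ and*
$$\Big|\beta_s-\beta^*+\frac{Y_s}{\gamma s}\Big|\le\eta_s\frac{|Y_s|}{s}+s^{-2/3}.\tag{A.7}$$

*Proof.* **Step 1: Consistency.** Choose $\bar\beta>\beta^*$ with $\varphi(\bar\beta)>\min G$. Work on the event $\sup_{[0,\bar\beta]}|F_s/s-\varphi|\le\eta$, with $\eta$ small and $s$ large. By Lemma 1(c),
$$Q_s(\hat\tau(s))\le s(\min G+2\eta).$$
If $\beta_s\le0$, all segments are single points and $Q_s(\hat\tau(s))\ge s-1$. If $\beta_s\ge\bar\beta$, then $Q_s(\hat\tau(s))\ge F_s(\bar\beta)-O(\log s)$. Both cases contradict the display.

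Otherwise Lemma 1(c) gives $G(\beta_s)\le\min G+4\eta$. For small $\eta$, uniqueness of the minimizer forces $\beta_s\in I_0$. Lemma 5 bounds the probability of the complementary event.

**Step 2: Expansion.** The bound on $Y_s$ is a case of (A.6). By Lemma 1(b), (A.1) and Lemma 7, w.o.p.,
$$s\,p(\beta_s)=\sum_{u=1}^s\xi_u(\beta_s)+O(R_s)=s\rho(\beta_s)+Y_s+O\Big(\log^4s\,\big(1+\sqrt{s\,\mu([\beta^*,\beta_s])}\big)\Big).$$
Recall that $G'=\rho-p$. A first use of (A.5) gives $|\beta_s-\beta^*|\le Cs^{-1/2}\log^4s$. The error term is then $O(s^{1/4}\log^6s)$, so
$$G'(\beta_s)=-Y_s/s+O(s^{-3/4}\log^6s).$$
Since $G'(\beta)=(\gamma+o(1))(\beta-\beta^*)$ as $\beta\to\beta^*$, (A.7) follows. ∎

Lemma 8 also gives
$$\mathbb E\big[(\beta_s-\beta^*)^2\,\mathbb 1\{\beta_s\in I_0\}\big]\le C/s.\tag{A.8}$$

### A.5 Proof of Theorem 1

Let $R=R_t$, and let $A_t$ be the smallest closed interval containing $\{\beta_s:s\ge t\}$.

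**Step 1: The interval explored by the penalty.** Define
$$V_t^+=\sup_{s\ge t}\frac{-Y_s}{\gamma s},\qquad V_t^-=\sup_{s\ge t}\frac{Y_s}{\gamma s},\qquad V_t=V_t^++V_t^-.$$
These variables are nonnegative because $Y_s/s\to0$ almost surely. By (A.7), w.o.p. the endpoints of $A_t$ are within $\gamma\eta_tV_t+t^{-2/3}$ of $\beta^*-V_t^-$ and $\beta^*+V_t^+$.

The invariance principle controls $s\in[t,Nt]$, and (A.4) controls $s>Nt$ as $N\to\infty$. The time inversion $y\mapsto yW_{1/y}$ then gives
$$\sqrt t\,V_t\xrightarrow{\ d\ }\frac\sigma\gamma\Big(\max_{[0,1]}W-\min_{[0,1]}W\Big).$$
The same limit holds for $\sqrt t\,|A_t|$. By (A.4), $\sqrt t\,V_t$ is bounded in $L^2$, so
$$\sqrt t\,\mathbb EV_t\to\sqrt{8/\pi}\;\sigma/\gamma.\tag{A.9}$$

**Step 2: Characterization of unsettled positions.** Suppose that $A_t\subset I$ and that $[u+1,t]$ contains a barrier. Then, for every $s\ge t$, the status of $u$ in $\hat\tau(s)$ is $\xi_u^+(\beta_s)$. Consequently:

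- if $\Lambda_u^+\cap A_t=\emptyset$, then $T_u\le t$;
- if $\Lambda_u^+\cap A_t$ is a single point, interior to $A_t$, then $(\beta_s)_{s\ge t}$ takes values on both sides of it, and $T_u>t$.

**Step 3: Proof of (ii).** W.o.p., Step 2 applies to all $u\in(R,t-R)$, with $\Lambda_u^+\cap I=\Lambda_u\cap I$. Also $A_t$ lies within $O_{\mathbb P}(t^{-1/2})$ of $\beta^*$. By Lemmas 7 and 4,
$$\#\{1\le u<xt:\Lambda_u\cap A_t\ne\emptyset\}=x\,a\,t\,|A_t|+o_{\mathbb P}(\sqrt t).$$
By (A.6) with $b=b'$, only $O(\log^4t)$ of these sets contain an endpoint of $A_t$. For fixed $N$, Lemma 4 shows that the expected number of $u<t$ for which $\Lambda_u$ has two points within $N/\sqrt t$ of $\beta^*$ is $o(\sqrt t)$. The displayed count thus differs from $\#\{u<xt:T_u>t\}$ by $o_{\mathbb P}(\sqrt t)$. Step 1 proves (ii).

**Step 4: Proof of (i).** The dependence between $\Lambda_u^+$ and $A_t$ must be removed. Resample $(J_v,\varepsilon_v)$ independently for $|v-u|\le R$, and mark the new quantities by a prime.

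W.o.p. there are barriers in $[u-2R,u-R)$ and in $(u+R,u+2R]$. Then $\xi_v=\xi_v'$ on $I$ for $|v-u|>2R$, so $\sup_s|Y_s-Y_s'|\le4R+1$.

Put $\Delta_t=\gamma\eta_tV_t'+2t^{-2/3}$. Starting from $[\beta^*-V_t'^-,\beta^*+V_t'^+]$, let $A^+$ be the closed interval obtained by moving each endpoint outward by $\Delta_t$. Let $A^-$ be the open, possibly empty, interval obtained by moving each endpoint inward by $\Delta_t$. By (A.7), w.o.p.,
$$A^-\subset A_t\subset A^+\subset[\beta^*-t^{-1/3},\beta^*+t^{-1/3}].$$

Let $\Lambda^\circ$ be the set of jumps in $I$ of the status of $u$ in $\tau_{[u-R,u+R]\cap[1,\infty)}(\beta)$. It depends only on the variables that were replaced, so it is independent of $A^\pm$. By (A.1), it equals $\Lambda_u^+\cap I$ w.o.p. Outside an event of probability $O(t^{-1})+O(e^{-c(t-u)})$, Step 2 gives
$$\mathbb 1\{\Lambda^\circ\cap A^-\ne\emptyset\}-\mathbb 1\{|\Lambda^\circ\cap A^+|\ge2\}\le\mathbb 1\{T_u>t\}\le\mathbb 1\{\Lambda^\circ\cap A^+\ne\emptyset\}.$$

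Condition on $Y'$ and apply Lemma 4 with $r=V_t'+\Delta_t$, on the event $r\le t^{-1/3}$, which holds w.o.p. One has
$$|A^\pm|=V_t'+O(\Delta_t),\qquad\mathbb Er=O(t^{-1/2}),\qquad\mathbb E\Delta_t=o(t^{-1/2}).$$
Both bounds therefore have expectation $a_u\mathbb EV_t+o(t^{-1/2})$, uniformly in $u$. With (A.9), this proves (i) with $\theta_u=a_u\sigma/\gamma$. ∎

### A.6 Proof of Theorem 2

Let $n=\lfloor\log^{20}t\rfloor$, and let $\Gamma$ be the set of positive integers in $[xt,yt]$. Work on the event of Lemma 7 at scale $t$ and on those of Lemma 8 for all $s\ge t$. For large $t$, all these $\beta_s$ are within $t^{-1/3}$ of $\beta^*$. Suppose that $\hat\tau(s)\cap\Gamma$ is constant for $s\in[t,t+n]$, and fix such an $s$.

**Step 1: The penalty has barely moved.** Let $D$ be the value of $\mathbb P(\xi_0(b)\ne\xi_0(b'))$ at $(b,b')=(\beta_t,\beta_s)$. By (A.1), only $O(R_t)$ positions $u\in\Gamma$ satisfy $\xi_u(\beta_t)\ne\xi_u(\beta_s)$. So (A.6) gives
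$$|\Gamma|D\le C\log^4t\,\big(1+\sqrt{|\Gamma|D}\big),$$
and hence $tD\le C\log^8t$. By (A.6) again, $\xi_u(\beta_t)$ and $\xi_u(\beta_s)$ differ for only $O(\log^8t)$ positions $u\le t$. By Lemma 3, $|\beta_s-\beta_t|\le Ct^{-1}\log^8t$.

**Step 2: The count of new breakpoints has barely fluctuated.** By (A.5) and (A.6), $\xi_u(\beta_s)$ and $\xi_u(\beta^*)$ differ for only $O(\log^4t)$ positions $u\in(t,s]$. With Step 1 and (A.1),
$$|\hat\tau(s)|-|\hat\tau(t)|=\sum_{t<u\le s}\xi_u(\beta^*)+O(\log^8t).$$
On the other hand, $p$ is Lipschitz and $p(\beta^*)=\rho^*$, so Lemma 1(b) gives
$$|\hat\tau(s)|-|\hat\tau(t)|=s\,p(\beta_s)-t\,p(\beta_t)=(s-t)\rho^*+O(\log^8t).$$
It follows that $\max_{t\le s\le t+n}|Y_s-Y_t|\le C\log^8t$.

**Step 3: This is unlikely.** Place $\lfloor\log^2t\rfloor$ blocks of length $\lceil\log^{17}t\rceil$ in $(t,t+n]$, separated by gaps of the same length. The sums of $\xi_u^{R_t}(\beta^*)-\rho^*$ over these blocks are iid. By Step 2, each is at most $2C\log^8t$ in absolute value.

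By Lemma 6, a block sum fluctuates at scale $\log^{8.5}t$, so it satisfies this bound with probability tending to zero. For large $t$, all blocks satisfy it with probability at most $2^{-\lfloor\log^2t\rfloor}$. This bound and the probabilities of the discarded events are summable in $t$. The Borel–Cantelli lemma completes the proof. ∎

### A.7 Proof of Theorem 3

Write $b_j=\beta_{2^j}$ and $\Gamma_j^t=\Gamma_j\cap[1,t]$. The variable $b_j$ is independent of the costs on $\Gamma_j$.

**Proof of (i).** Powers of two are never revised. Any other position $u\in\Gamma_j$ is settled at time $2^{j+1}$. So $\tilde T_u>u+\lambda$ requires $u+\lambda<2^{j+1}$, and hence $\lambda<2^j$. It also requires that $b_j\notin I$ or that $[u+1,u+\lambda]$ contains no barrier. By Lemma 8, the probability is at most $Ce^{-c2^j}+Ce^{-c\lambda}\le Ce^{-c\lambda}$.

**Proof of (ii).** For $b>0$, the optimality of $\tau_\Gamma(b)$ gives
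$$\mathcal C_\Gamma(\tau_\Gamma(b))+\beta^*k_\Gamma(b)-F_\Gamma(\beta^*)\le(b-\beta^*)\big(k_\Gamma(\beta^*)-k_\Gamma(b)\big).$$
For fixed $b\in I_0$, (A.2), Lemma 3 and (A.5) bound the expectation of the right side by $C|\Gamma|(b-\beta^*)^2+C$. Take $\Gamma=\Gamma_j^t$ and $b=b_j$. By independence and (A.8), the event $b_j\in I_0$ contributes $O(1)$ to the expectation of the left side. Its complement contributes $O(2^je^{-c2^j})$.

There are $O(\log t)$ intervals $\Gamma_j^t$ and as many forced breakpoints. So (A.3) and Lemma 1(c) give
$$\mathbb EQ_t(\tilde\tau(t))\le\mathbb EF_t(\beta^*)+tg(\beta^*)+C\log t .$$
On $\{\beta_t\in I_0\}$, the function $F_t$ is concave with slope $t\,p(\beta_t)=-tg'(\beta_t)$ at $\beta_t$. Since $g''\le1/(4r_2)$,
$$F_t(\beta^*)+tg(\beta^*)\le F_t(\beta_t)+tg(\beta_t)+\frac{t(\beta_t-\beta^*)^2}{8r_2}.$$
Off this event, the left side is $O(t)$ and $Q_t\ge0$. Lemma 1(c), Lemma 8 and (A.8) now prove (ii).

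**Proof of (iii).** Compare both segmentations with $\{1\le u<t:\xi_u(\beta^*)=1\}$. By (A.1), (A.5) and (A.6), w.o.p. $\hat\tau(t)$ differs from this set at no more than $Ct|\beta_t-\beta^*|+C\log^8t$ positions. By (A.8), the expected number of differences is $O(\sqrt t)$.

The same argument at scale $2^j$ bounds the expected number of differences for $\tilde\tau(t)$ on $\Gamma_j^t$ by $C2^{j/2}$. Summing over $j$ proves (iii).

**Proof of (iv).** Resample all $(J_v,\varepsilon_v)$ with $v>t$, and mark the new quantities by a prime. The set $\tau_t^\circ$ is unchanged. Put
$$Z_t=|\hat\tau(2t)\cap[1,t)|-|\hat\tau'(2t)\cap[1,t)|.$$
By the triangle inequality and equality in law, the expectation in (iv) is at least $\mathbb E|Z_t|/2$.

By (A.1), w.o.p. $\xi_u=\xi_u'$ on $I$ for $1\le u\le t-R_t$. Lemmas 7 and 8 then give
$$Z_t=t\big(\rho(\beta_{2t})-\rho(\beta_{2t}')\big)+o_{\mathbb P}(\sqrt t)=\frac{\kappa}{2\gamma}\,(Y_{2t}-Y_{2t}')+o_{\mathbb P}(\sqrt t).$$
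Up to $O(R_t)$ terms, w.o.p. $Y_{2t}-Y'_{2t}$ is the difference of two independent sums of $\xi_u^{R_t}(\beta^*)$ over $(t+R_t,2t]$. By Lemma 6,
$$(Y_{2t}-Y'_{2t})/\sqrt t\xrightarrow{\ d\ }\mathcal N(0,2\sigma^2).$$
Fatou's lemma yields $\liminf t^{-1/2}\mathbb E|Z_t|\ge\kappa\sigma/(\gamma\sqrt\pi)$, which completes the proof. ∎
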